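# A SHORT PROOF OF CONVERGENCE FOR SUBSAMPLED FIBERED BARCODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fibered barcode summarizes the topology of a point cloud that carries a real-valued function. It is costly to compute, so one would like to estimate it from a random sample. Nandakumar gave a stability inequality and an exponential tail bound for this estimator. We prove stability and a tail bound from first principles. The main step expresses each endpoint of a bar as a minimum, so that no interleavings, interpolation or matrix reduction are needed. The tail bound then follows by drawing one extra sample point. The original tail bound is false with its printed error threshold $\epsilon$, and the original argument supports $4\epsilon$. We obtain the same right-hand side at $3\epsilon$, and the same exponent at $C\epsilon$ for every $C>2$. An example on the circle rules out every $C<2$.

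## 1 INTRODUCTION

Persistent homology describes a dataset by a barcode, which records the scales at which homology classes appear and disappear. When the data also carry a function, there are two parameters to vary. Each line of positive slope in the parameter plane gives a barcode, and together these form the fibered barcode ([3], [13]).

For one parameter, convergence rates for barcodes of random samples were proved in [7] and applied to subsampling in [6]. Nandakumar [18] carried this over to fibered barcodes; see [1] for related estimators. Let $\Delta_n$ be the matching distance between the fibered barcodes of the support of an $(a,b)$-standard measure and of $n$ points drawn from it. The main theorem of [18], Theorem B.4, asserts the case $C=1$ of

$$\mathbb P(\Delta_n>C\epsilon)<\frac{2^b}{a\epsilon^b}\exp(-na\epsilon^b).\tag{1}$$

**This case is false** (Section 4). The proof in [18] uses the stability inequality $\Delta_n\le 2d_H$, where $d_H$ is the Hausdorff distance, to pass from $\Delta_n>\epsilon$ to $d_H>2\epsilon$. Only $d_H>\epsilon/2$ follows. Once this is repaired, the argument gives $C=4$.

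That argument rests on three outside results: the construction of interleavings from multivalued maps [5], the algebraic stability theorem (see [2], and [17] for a recent proof by matrix reduction), and the covering estimate of [7]. The shortest alternative we know replaces the first two by Mémoli's pullback to a common vertex set [16] and the combinatorial stability proof of [9] and [19]. The latter uses the pairing produced by the persistence algorithm. It interpolates between two filtrations, and changes the pairing as simplices exchange order.

**Our contributions.** We prove (1) with $C=3$. We also prove the stability inequality and the almost sure convergence of [18] (Proposition B.2 and Theorem B.3 there), which need no correction. The proof has two main steps.

- Birth time and death time are two functions on the space of cycles. With births fixed, each death in the barcode is a minimum over a fixed set, so it is 1-Lipschitz. By symmetry the same holds for births. One formula, (5) below, thus gives both the existence and the stability of the barcode.
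- If the sample leaves a large hole, a fresh point has a definite chance of landing far from the sample. This replaces the covering, packing and union bounds of [7].

The stability statements are known ([8], [9], and [4] for Rips complexes with a function), and several ingredients have precedents. Bases adapted to two filtrations are classical, and their role in persistence is developed in [11]. Diagrams are read from intersections of cycle and boundary spaces in [15]. Moving one endpoint at a time occurs in [2] and, closest to our argument, in Usher and Zhang [20, Section 9.1], who use non-Archimedean singular value decompositions and a combinatorial lemma on pairs of bijections. Our simplification is to read the matching directly from (5). The pullback step is from [16]. The probabilistic step is a first-moment argument for the uncovered mass, a standard quantity in random covering (see [14]).

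**Outline.** Section 2 fixes definitions, Section 3 states the results, and Section 4 gives the counterexample. The proofs are in the Appendix, and they invoke none of the results cited above.

## 2 BACKGROUND MATERIAL

Fix a coefficient field and a homological degree $k$. A real function $g$ on the simplices of a finite complex $K$ is *monotone* if $g(\sigma)\le g(\tau)$ whenever $\sigma\subset\tau$. Put $K_t=\{\sigma:g(\sigma)\le t\}$. The *barcode* $\beta(g)$ is the multiset of intervals in a decomposition of $(H_k(K_t))_t$ into interval modules. It is unique, because the rank of $H_k(K_s)\to H_k(K_t)$ counts the bars containing $[s,t]$.

The *bottleneck distance* $d_b$ is the infimum of those $\delta$ for which a partial matching of the bars moves endpoints by at most $\delta$ and leaves only bars of length at most $2\delta$ unmatched.

Let $(M,d)$ be a compact metric space and let $f:M\to\mathbb R$ be continuous. Set

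$$\rho(x,y)=\max\{d(x,y),\,|f(x)-f(y)|\}.$$

This metric has the same topology as $d$. Hausdorff distances $d_H$ and closed balls $B(x,r)$ refer to $\rho$, while diameters refer to $d$. Thus $d_H$ compares graphs of $f$ in $M\times\mathbb R$, as in [18]. The Euclidean and sum metrics on the product dominate $\rho$, so our results imply the versions for those metrics.

**Definition 2.1.** *For a finite nonempty $S\subset M$, the bifiltration of $S$ has at $(x,y)$ the simplices $\sigma\subset S$ with $\operatorname{diam}\sigma\le x$ and $\max_\sigma f\le y$. Restrict it to a line $L:y=lx+c$ with $l>0$, parametrized by arc length, and call the resulting barcode $\beta_{f,L}(S)$. The fibered barcode $\beta_f(S)$ is the family of these barcodes. The matching distance is*

$$d_M(\beta_f(S),\beta_f(T))=\sup_L\frac{d_b(\beta_{f,L}(S),\beta_{f,L}(T))}{\sqrt{1+\max(l,1/l)^2}}.$$

These are the conventions of [13] and of the stability proof in [18]. Section 4 covers the variants that appear elsewhere in [18].

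A simplex enters along $L$ at $x=\max\{\operatorname{diam}\sigma,(\max_\sigma f-c)/l\}$. Passing to arc length and applying the weight multiplies this by $\min(1,l)$. So if we put

$$g_L(\sigma)=\max\Big\{\min(1,l)\operatorname{diam}\sigma,\ \ \min(1,1/l)\big(\max_\sigma f-c\big)\Big\},\tag{2}$$

and write $g_L|_S$ for its restriction to the simplices in $S$, then

$$d_M(\beta_f(S),\beta_f(T))=\sup_L d_b\big(\beta(g_L|_S),\beta(g_L|_T)\big).\tag{3}$$

For infinite $S$ we follow [12] and [18]: $\beta_f(S)$ is the limit of $\beta_f(S_j)$ in the completion for $d_M$, where the $S_j$ are finite and $d_H(S_j,S)\to0$. We show that this is well defined while proving Proposition 3.1.

## 3 CONVERGENCE OF THE FIBERED BARCODE

### 3.1 Stability

**Proposition 3.1.** *For all nonempty $S,T\subset M$,*

$$d_M(\beta_f(S),\beta_f(T))\le2d_H(S,T).$$

### 3.2 Random samples

Let $\mu$ be a Borel probability measure on $M$ with support $\mathbb X_\mu$. Let $X_1,X_2,\dots$ be independent with law $\mu$. Write $\mathbb X_n=\{X_1,\dots,X_n\}$ and $\Delta_n=d_M(\beta_f(\mathbb X_\mu),\beta_f(\mathbb X_n))$.

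**Theorem 3.2.** *Almost surely, $\Delta_n\to0$.*

**Assumption 1.** There are $a,b>0$ such that $\mu(B(x,r))\ge\min\{ar^b,1\}$ for all $x\in\mathbb X_\mu$ and $r>0$.

This is the $(a,b)$-standard assumption of [7], applied to the graph of $f$. In [18] the centre is allowed to range over all of $M\times\mathbb R$. No measure satisfies that condition, since a small ball off the graph has mass zero, so we restrict centres to the support as in [7].

**Theorem 3.3 (main theorem).** *Under Assumption 1, for all $n\ge1$ and $\epsilon,\theta>0$,*

$$\mathbb P\big(\Delta_n>2(1+\theta)\epsilon\big)\le\mathbb P\big(d_H(\mathbb X_\mu,\mathbb X_n)>(1+\theta)\epsilon\big)<\frac{\exp(-na\epsilon^b)}{a(\theta\epsilon)^b}.$$

*In particular, $\theta=1/2$ gives (1) with $C=3$.*

### 3.3 Confidence sets and the closest subsample

Propositions B.5 and B.7 of [18] are derived from the printed tail bound. Their corrected forms are as follows.

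**Corollary 3.4.** *Suppose that Assumption 1 holds.*

1. *Let $\alpha\in(0,1)$, and let $c>0$ satisfy $e^{-c}/c<\alpha/(n2^b)$. The closed ball of radius $3(c/(na))^{1/b}$ about $\beta_f(\mathbb X_n)$ contains $\beta_f(\mathbb X_\mu)$ with probability at least $1-\alpha$.*
2. *Among $m$ independent samples of size $n$, let $\widehat{\mathbb X}$ be one that is closest to $\mathbb X_\mu$ in $d_H$. Then*

$$\mathbb P\big(d_M(\beta_f(\mathbb X_\mu),\beta_f(\widehat{\mathbb X}))>3\epsilon\big)\le\Big[\frac{2^b}{a\epsilon^b}\exp(-na\epsilon^b)\Big]^m.$$

## 4 AN EXAMPLE ON THE CIRCLE

Take $M=\mathbb R/\mathbb Z$ with its arc-length metric, $f=0$ and $k=1$. For $b\ge1$, let $\mu$ have density $b(2|x|)^{b-1}$ on $[-\frac12,\frac12]$. The density is nondecreasing in $|x|$. So among arcs of length $2r\le1$, the one centred at $0$ has the least mass, namely $(2r)^b$. Assumption 1 therefore holds with $a=2^b$.

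**Proposition 4.1.** *For this measure and $0<\gamma<1/6$, we have $\mathbb P(\Delta_n>\gamma)\ge(1-\gamma^b)^n$.*

If $0<C<2$ and $\epsilon$ is small, then $1-(C\epsilon)^b>\exp(-a\epsilon^b)$. Hence (1) fails for large $n$, and no other prefactor independent of $n$ can repair it.

**Example 4.2.** *Take $b=1$, so that $\mu$ is uniform and $a=2$. For $n=100$ and $\epsilon=0.1$, the right side of (1) is $10e^{-20}<2.1\times10^{-8}$. However,*

$$\mathbb P(\Delta_n>0.1)\ge\mathbb P(\Delta_n>0.15)\ge0.85^{100}>8.7\times10^{-8}.$$

The example also applies to the variant conventions in [18]. Definition 2.1 there parametrizes lines by the first coordinate. Our lower bound uses only the line $y=x$, so this divides it by $\sqrt2$, and $0.15/\sqrt2>0.1$. Appendix A there describes a variant of the bottleneck distance that is at least $d_b$, so the lower bound persists.

## 5 DISCUSSION AND CONCLUSION

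Convergence of the fibered barcode follows from a fact about two filtrations of a vector space and a first-moment estimate. For $b\ge1$, the resulting factor $2$ in the threshold of Theorem 3.3 cannot be lowered. For finite spaces, the exact exponential rate of the Hausdorff tail itself is computed in [10]. We make no claim of optimality for the prefactor, or for $b<1$.

## A PROOFS

### A.1 Stability

Let $Z$ be a finite-dimensional vector space. Call $u:Z\setminus\{0\}\to\mathbb R\cup\{\infty\}$ a *height* if every set $Z^u_t=\{0\}\cup\{z:u(z)\le t\}$ is a subspace. These subspaces are nested, so $u$ takes finitely many values. A basis is *adapted* to $u$ if each $Z^u_t$ is spanned by the basis vectors it contains. We use the convention $|\infty-\infty|=0$.

**Lemma A.1.** *Any two heights $u,v$ have a common adapted basis $(e_i)$, and the multiset $D(u,v)=\{(u(e_i),v(e_i))\}_i$ does not depend on its choice. If $u',v'$ are heights with $|u-u'|\le\delta$ and $|v-v'|\le\delta$, then some bijection $D(u,v)\to D(u',v')$ moves each coordinate by at most $\delta$.*

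*Proof.* For a common adapted basis, the number of $i$ with $u(e_i)\le s$ and $v(e_i)\le t$ is $\dim(Z^u_s\cap Z^v_t)$. These counts, for $s,t\le\infty$, determine the multiset.

Refine the chain of subspaces $Z^u_t$ to a flag $0=F_0\subset\dots\subset F_N=Z$ with $\dim F_i=i$. Then $u$ has a constant value $u_i$ on each layer $F_i\setminus F_{i-1}$. Choose $e_i$ to minimize $v$ on this layer. This gives a basis adapted to $u$.

The basis is also adapted to $v$. If $z\in Z^v_t$ lies in the $i$th layer, then $e_i\in Z^v_t$ by minimality. Subtracting a multiple of $e_i$ moves $z$ into $Z^v_t\cap F_{i-1}$, and we conclude by induction on $i$. Therefore

$$D(u,v)=\Big\{\Big(u_i,\ \min_{F_i\setminus F_{i-1}}v\Big)\Big\}_{1\le i\le N}.\tag{5}$$

The flag was chosen using $u$ alone. So (5) matches $D(u,v)$ with $D(u,v')$ index by index, fixing first coordinates and moving second coordinates by at most $\delta$. With the roles of the two heights exchanged, it matches $D(u,v')$ with $D(u',v')$, fixing second coordinates and moving first coordinates by at most $\delta$. Compose the two bijections. □

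**Lemma A.2.** *If $g,h$ are monotone on a finite complex $K$ and $|g-h|\le\delta$, then $d_b(\beta(g),\beta(h))\le\delta$.*

*Proof.* Let $Z$ be the space of $k$-cycles of $K$. For a nonzero chain $w$, let $g(w)$ be the largest value of $g$ on its simplices. For $z\in Z\setminus\{0\}$ set

$$u(z)=g(z),\qquad v(z)=\min\{g(w):\partial w=z\},$$

with $\min\emptyset=\infty$. Then $Z^u_t$ and $Z^v_t$ are the cycles and the boundaries of $K_t$, so $u\le v$ are heights.

Take a common adapted basis. The classes $[e_i]$ with $u(e_i)\le t<v(e_i)$ form a basis of $H_k(K_t)=Z^u_t/Z^v_t$, and the maps induced by inclusion send $[e_i]$ to $[e_i]$. So $\beta(g)$ consists of the nonempty intervals $[s,t)$ with $(s,t)\in D(u,v)$.

Replacing $g$ by $h$ changes $u$ and $v$ by at most $\delta$. The bijection of Lemma A.1 gives the required matching, since a bar paired with an empty interval $[s,s)$ has length at most $2\delta$. □

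*Proof of Proposition 3.1.* First let $S,T$ be finite, and put $\delta=d_H(S,T)$. Let $p:S\cup T\to S$ and $q:S\cup T\to T$ send each point to a $\rho$-nearest point. One of $p(x),q(x)$ equals $x$, so $\rho(p(x),q(x))\le\delta$.

For a simplex $\sigma\subset S\cup T$, the diameters of $p\sigma$ and $q\sigma$ therefore differ by at most $2\delta$, and the maxima of $f$ on them differ by at most $\delta$. Both coefficients in (2) are at most $1$, so $|g_L(p\sigma)-g_L(q\sigma)|\le2\delta$. Lemma A.2, applied to the full simplex on $S\cup T$, gives

$$d_b\big(\beta(g_L\circ p),\beta(g_L\circ q)\big)\le2\delta.$$

Since $p(\sigma\cup p\sigma)=p\sigma$, the complex $\{g_L\circ p\le t\}$ contains $\sigma\cup p\sigma$ whenever it contains $\sigma$. The straight-line homotopy from the identity to $p$ thus deformation retracts it onto $\{g_L|_S\le t\}$. The inclusions of these subcomplexes induce isomorphisms in homology that commute with increasing $t$. Hence $\beta(g_L\circ p)=\beta(g_L|_S)$, and likewise $\beta(g_L\circ q)=\beta(g_L|_T)$. Now (3) proves the finite case.

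Every nonempty $S\subset M$ is totally bounded for $\rho$, so it is a $d_H$-limit of finite sets $S_j$. By the finite case, $\beta_f(S_j)$ is Cauchy and its limit does not depend on the choice of the $S_j$. The inequality passes to the limit. □

Continuity of $f$ was used only for total boundedness. The same proof covers any bounded $f$, and any $f$ at all when $S$ and $T$ are finite.

### A.2 Convergence

Write $h_n=d_H(\mathbb X_\mu,\mathbb X_n)$. By Proposition 3.1, $\Delta_n\le2h_n$, and both quantities are continuous functions of the sample. Put $\eta(r)=\inf_{x\in\mathbb X_\mu}\mu(B(x,r))$.

Draw one more independent point $Y$ from $\mu$, and let $r,s>0$. If $h_n>r+s$, then some $x\in\mathbb X_\mu$ is farther than $r+s$ from the sample, so all of $B(x,s)$ is farther than $r$ from it. Conditioning on the sample gives the first inequality below, and conditioning on $Y$ gives the second:

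$$\eta(s)\,\mathbb P(h_n>r+s)\ \le\ \mathbb P\big(\rho(Y,\mathbb X_n)>r\big)\ \le\ (1-\eta(r))^n.\tag{6}$$

*Proof of Theorem 3.2.* Cover $\mathbb X_\mu$ by finitely many balls of radius $r/2$ centred in it. Each has positive mass, and every $B(x,r)$ with $x\in\mathbb X_\mu$ contains one of them. So $\eta(r)>0$ for all $r>0$, and (6) shows that $h_n\to0$ in probability. As $h_n$ is nonincreasing, it tends to $0$ almost surely. □

*Proof of Theorem 3.3.* Take $r=\epsilon$ and $s=\theta\epsilon$. If $a\max(r,s)^b\ge1$, the closed ball $B(X_1,\max(r,s))$ has full mass and so contains $\mathbb X_\mu$. In that case $\mathbb P(h_n>r+s)=0$. Otherwise $\eta(r)\ge ar^b$ and $\eta(s)\ge as^b$, and (6) gives

$$\mathbb P(h_n>r+s)\le\frac{(1-ar^b)^n}{as^b}<\frac{\exp(-nar^b)}{as^b}.\qquad\square$$

*Proof of Corollary 3.4.* Use Theorem 3.3 with $\theta=1/2$. For the first part, take $\epsilon=(c/(na))^{1/b}$, which makes the bound $n2^be^{-c}/c<\alpha$. For the second, Proposition 3.1 shows that an error above $3\epsilon$ forces all $m$ independent samples to be at Hausdorff distance more than $3\epsilon/2$ from $\mathbb X_\mu$. □

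### A.3 The lower bound

*Proof of Proposition 4.1.* With probability $(1-\gamma^b)^n$, the sample misses $[-\gamma/2,\gamma/2]$. It then misses an open arc of some length $\gamma'\in(\gamma,1/6)$. We show that $\Delta_n\ge\gamma'$, using the line $y=x$, for which $g_L=\operatorname{diam}$.

At a scale $t<\gamma'$, no edge of the sample crosses the empty arc. The complex is therefore the Rips complex of a finite subset of the real line. Such a complex has $H_1=0$: its leftmost vertex is either isolated or has a simplex as its link, so it can be deleted without changing $H_1$, and we may repeat. Hence every bar of the sample starts at $\gamma'$ or later.

Let $P_N$ consist of $N>3$ equally spaced points. The polygon through them is a cycle at scale $1/N$, and it is not a boundary at any scale $t<1/3$. To see this, send each edge to the shorter arc between its ends. The boundary of a triangle becomes a loop of length less than $1$, which is null-homotopic, while the polygon generates $H_1(\mathbb R/\mathbb Z)$. So some bar of $P_N$ contains $[1/N,1/3)$.

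Matching this bar to a bar of the sample costs at least $\gamma'-1/N$. Leaving it unmatched costs at least $1/6-1/(2N)$, which is larger. Thus $d_M(\beta_f(P_N),\beta_f(\mathbb X_n))\ge\gamma'-1/N$, and letting $N\to\infty$ gives $\Delta_n\ge\gamma'>\gamma$. □
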